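\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Xs}{\mathbf X}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathrm p}
\newcommand{\wQ}{\widetilde Q}
\newcommand{\wH}{\widehat H}
\newcommand{\wM}{\widehat M}
\newcommand{\wP}{\widehat\P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{A sharp tail threshold for multiple sequence segmentation from unordered pattern counts on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Castro and Leonardi proved that penalized maximum likelihood recovers, eventually almost surely, the independent blocks of $n$ i.i.d.\ aligned sequences of fixed length over finite alphabets. In this paper we determine how far this extends to countable alphabets. We give a penalty for which both the exact estimator and the hierarchical algorithm are strongly consistent whenever the self-information of each site has tail $o(t^{-1/2})$. This covers all distributions of finite entropy. Our main result is that $o$ cannot be replaced by $O$ for any estimator that, like these two, uses only the unordered pattern counts of the intervals of sites. We construct a dependent pair with tails $O(t^{-1/2})$ whose joint probabilities are a rearrangement of the product of its marginals, and we prove that no such estimator is strongly consistent both for this pair and for the product. With tails $O(t^{-1/2}\log^2t)$, even consistency in probability is impossible for these estimators.
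\end{abstract}

\section{Introduction}

A multiple alignment becomes easier to analyze once it is cut into blocks of sites that are independent of each other. De Castro and Leonardi \cite{CL} (see also the journal version \cite{C18}) select the blocks by penalized maximum likelihood. They prove strong consistency for finite alphabets, both for the exact maximizer and for a greedy \emph{hierarchical algorithm}. For alphabets that are not known in advance they suggest a penalty based on the number of symbols observed at each site. But a site that records a repeat number, an insertion or a word has no natural finite alphabet, and new symbols keep appearing as the sample grows. One would like to know whether the method survives this, possibly with a better penalty or a better score than the likelihood.

In this paper we find the tail behavior at which it stops working. Let $\vec X=(X_1,\dotsc,X_m)$ take values in a product of countable alphabets, with $m$ fixed. The \emph{self-information} of a discrete variable $Y$ with probability function $f$ is the random variable $\iota_Y=-\log f(Y)$. Its mean is the entropy of $Y$. We show that a penalty that is quadratic in the empirical entropies of the sites gives strong consistency as soon as
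\[
\P(\iota_{X_i}>t)=o(t^{-1/2}),\qquad i=1,\dotsc,m.
\]
Thus the method reaches well beyond finite entropy.

The main result is a matching lower bound. The maximized likelihood of a block depends only on its \emph{profile}, the unordered list of the counts of its patterns. The same is true of the empirical penalty of \cite{CL}, of marginal likelihoods under symmetric priors and of the usual bias-corrected entropy estimators. We construct two fixed distributions with tails $O(t^{-1/2})$ and different independent blocks such that no function of the profiles of all intervals is strongly consistent for both. Hence no change of penalty, score or search algorithm within this class allows $O$ in place of $o$.

To our knowledge this threshold has not appeared before. The closest results are those of \cite{CL,C18} and of Antos and Kontoyiannis \cite{AK}, who proved that the plug-in entropy is consistent on countable alphabets but has no universal rate. Lower bounds for estimation from profiles \cite{VV} and for independence testing \cite{DK} are known on large finite alphabets. There the hard distributions change with $n$, while ours do not. For i.i.d.\ data, independence can always be decided by methods that use the position of each count in the contingency table \cite{GG}. Other approaches to finding independent groups of variables are given in \cite{L21,Ry}. Our obstruction is therefore specific to profiles, unlike the one found by Yao \cite{Yao} for ergodic processes. The construction is inspired by an observation of Simons \cite{Si}: the mean of a sum of three non-integrable variables is not determined by their marginal distributions.

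Section~\ref{secdefs} contains the definitions and the statements. The two distributions are constructed in Section~\ref{seccon}, and the proofs are given in Section~\ref{secproofs}.

\section{Penalized likelihood and profiles}\label{secdefs}

We use the notation of \cite{CL}. The number $i+\frac12$ is a \emph{point of independence} if $X_{1:i}$ and $X_{(i+1):m}$ are independent, and $U^*$ is the set of all such points. A set $U\subset\{\frac32,\dotsc,m-\frac12\}$ cuts $1\!:\!m$ into a family $B(U)$ of intervals. Let $\Xs$ consist of the first $n$ terms of an i.i.d.\ sequence of copies of $\vec X$. For an interval $I$, let $N(a_I)$ be the number of observations showing the pattern $a_I$ on $I$, and let
\[
\wH_I=-\sum_{a_I}\frac{N(a_I)}n\log\frac{N(a_I)}n .
\]
The maximized log-likelihood of the block $I$ is $-n\wH_I$. Given a penalizing function $\p$, put
\begin{equation}\label{uhat}
\wQ(I)=-n\wH_I-\p(\Xs_I)\log n,\qquad
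\hat U(\Xs)=\underset{U}{\arg\max}\sum_{I\in B(U)}\wQ(I).
\end{equation}
The hierarchical algorithm starts from $I=1\!:\!m$ and finds the split of $I$ into two intervals $I',I''$ that maximizes $\wQ(I')+\wQ(I'')$. If this exceeds $\wQ(I)$, it records the point and continues on $I'$ and on $I''$. Ties are broken by a fixed rule.

\begin{remark}
The empirical penalty of \cite{CL} is $c(\prod_{i\in I}K_i-1)$, where $K_i$ is the number of symbols seen at site $i$. It fails already for polynomial tails. If $X_1=X_2$ and $\P(X_1=k)\propto k^{-2}$, then $K_1$ is of order $\sqrt n$ \cite{Ka}. Separating the two identical sites saves $c(K_1-1)^2\log n\asymp n\log n$ in penalty and costs only $O(n)$ in likelihood.
\end{remark}

We use instead
\begin{equation}\label{pen}
\p(\Xs_I)=\frac{n}{(\log n)^2}\Bigl(\sum_{i\in I}(1+\wH_i)\Bigr)^2 .
\end{equation}
This function is strictly superadditive, as required by condition (A1) of \cite{CL}, and the dynamic programming algorithm given there applies unchanged.

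\begin{theorem}\label{upper}
Let the alphabets be countable and let $\p$ be given by \eqref{pen}. For every distribution, $\hat U(\Xs)\supset U^*$ eventually almost surely. If
\begin{equation}\label{tail}
\lim_{t\to\infty}\sqrt t\;\P(\iota_{X_i}>t)=0,\qquad i=1,\dotsc,m,
\end{equation}
then both $\hat U(\Xs)$ and the output of the hierarchical algorithm equal $U^*$ eventually almost surely.
\end{theorem}

For the likelihood with a penalty computed from the single sites, every marginal with a tail of order at least $t^{-1/2}$ produces a failure.

\begin{theorem}\label{lik}
Let $m=2$, let $\mu$ be a discrete distribution whose self-information satisfies $\liminf_{t\to\infty}\sqrt t\,\mu(\iota>t)>0$, and let $\P_0=\mu\otimes\mu$. There is a dependent distribution $\P_1$ with the same marginals and the following property. Let $\p$ be any function of $n$, $I$ and the symbol counts of the two single sites. If the estimator \eqref{uhat} is consistent in probability under $\P_0$, then $\P_1(\hat U(\Xs)=U^*)\to0$.
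\end{theorem}

This leaves open the possibility of replacing the likelihood by something else. The next definition allows for that.

\begin{definition}
The \emph{profile} of an interval $I$ is the multiset of the nonzero counts $N(a_I)$. An estimator of $U^*$ is \emph{profile-based} if, for each $n$, it is a function of the profiles of all intervals $I\subset1\!:\!m$, single sites included.
\end{definition}

Both estimators in Theorem~\ref{upper} are profile-based. A profile-based estimator need not be additive over blocks, continuous or computable, and in the following theorem it may be designed with knowledge of the two distributions.

\begin{theorem}\label{main}
Let $m=2$. In each of the two cases below there exist a product distribution $\P_0$ and a dependent distribution $\P_1$ on countable alphabets, with the same marginals, that have the stated properties.
\begin{itemize}
\item[(a)] $\P_0(\iota_{X_i}>t)=O(t^{-1/2})$ for $i=1,2$, and every profile-based estimator is almost surely wrong for infinitely many $n$ under at least one of $\P_0$ and $\P_1$.
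\item[(b)] $\P_0(\iota_{X_i}>t)=O(t^{-1/2}\log^2t)$ for $i=1,2$, and no profile-based estimator is consistent in probability under both $\P_0$ and $\P_1$.
\end{itemize}
\end{theorem}

Appending constant sites gives the same statement for every $m\ge2$. Part (a) shows that \eqref{tail} is sharp for strong consistency, the notion studied in \cite{CL}. Part (b) shows that the exponent $\frac12$ is critical for consistency in probability too. We do not know whether its logarithmic factor can be removed.

\begin{remark}
Some restriction on the estimator is necessary. Declare $i+\frac12$ a point of independence when the empirical distribution satisfies $|\wP(a_{1:m})-\wP(a_{1:i})\wP(a_{(i+1):m})|\le n^{-1/3}$ for all $a_{1:m}$. By the Dvoretzky--Kiefer--Wolfowitz inequality this rule is strongly consistent for every distribution. It is not profile-based.
\end{remark}

The three theorems are proved in Section~\ref{secproofs}.

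\section{Construction of the two distributions}\label{seccon}

In this section we describe the distributions of Theorem~\ref{main} as infinite contingency tables. The second table is obtained by permuting the entries of the first without changing any row or column sum. For a product table of finite entropy, such a permutation can only give back the same table, because it preserves the three entropies. Here each exchange of entries creates an imbalance in the margins, which is repaired by smaller exchanges further out, and so on forever.

\subsection{The product table}

Let $\beta_j=1$ in case (a) and $\beta_j=(j+1)^2$ in case (b). Let $\eta<1$ and $T$ be powers of two. We will choose first $\eta$ small and then $T$ large. The letter $C$ denotes constants that depend on neither of them. Put
\[
T_j=64^jT\quad(j\in\mathbb Z),\qquad
\pi_j=\beta_j8^{-j},\quad \alpha_j=\eta8^{-j},\quad \theta_j=2^{-T_{j-3}}\quad(j\ge0).
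\]
A \emph{line} is a row or a column. The lines come in finite \emph{generations} $V_0,V_1,\dotsc$, where $V_j$ consists of rows for even $j$ and of columns for odd $j$. A line $x\in V_j$ has an integer \emph{level} $s(x)\in[T_j,2T_j)$ and \emph{weight} $q_x=2^{-s(x)}$. Each generation is a disjoint union of \emph{classes} of lines of equal level. We specify a class by its level and its total weight.
\begin{itemize}
\item \emph{Passive classes.} For each integer $s\in[T_j,2T_j)$, $V_j$ has two classes of level $s$, with weights $\theta_j\pi_j/T_j$ and $(1-\theta_j)\pi_j/T_j$. The lines of the first are called \emph{thin}.
\item \emph{Active classes.} Let $g_0=0$ and $g_{j+1}=64g_j+1$. For $j\ge1$, $V_j$ contains sets $E_{j,0},\dotsc,E_{j,64}$, where $E_{j,i}$ has level $T_j+ig_j$ and weight $\alpha_j$. Each is a class, except that $E_{j,0}$ is divided into two classes $E_j^0,E_j^1$ of equal size. The generation $V_0$ has four active classes $Z_i$, $i\in\mathbb Z/4\mathbb Z$, each of level $T_0$ and weight $\alpha_0/2$.
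\end{itemize}
For large $T$ all class sizes are positive integers and $64g_j<T_j$. The total weight of all lines is at most $C$.

A \emph{cell} $c=\{x,y\}$ consists of a row and a column, and we set $v_c=q_xq_y$. With $z=\sum_cv_c$, let $\P_0=v/z$. For sets $E,E'$ of lines of opposite kinds, $E\times E'$ denotes the set of cells that they determine. When both are classes we call it a \emph{rectangle}.

\subsection{The rearrangement}

For $i=1,\dotsc,64$ consider the following pairs of sets of cells:
\begin{equation}\label{swap}
\begin{aligned}
(Z_i\cup Z_{i+2})\times E_{1,i-1}\quad&\longleftrightarrow\quad Z_i\times E_{1,i}&&(j=0),\\
E_{j,64}\times E_{j+1,i-1}\quad&\longleftrightarrow\quad E_j^{\,i\bmod2}\times E_{j+1,i}&&(j\ge1).
\end{aligned}
\end{equation}
All these sets are disjoint. By the recursion for $g_j$, the value of $v$ on a left-hand set is twice its value on the corresponding right-hand set. Their total weights are $\alpha_j\alpha_{j+1}$ and $\alpha_j\alpha_{j+1}/2$, so they have the same number of cells. Let $\sigma$ be an involution that exchanges the two sets of each pair and fixes all other cells. We call the cells in \eqref{swap} \emph{exchanged}, and we put $\P_1=(v\circ\sigma)/z$. Both $v$ and $v\circ\sigma$ are constant on rectangles.

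\begin{theorem}\label{iso}
The distribution $\P_1$ is dependent and has the marginals of $\P_0$, whose tails are as stated in Theorem~\ref{main}. In contrast, if a pair satisfies \eqref{tail} and its joint probabilities are a rearrangement of the product of its marginals, then it is independent.
\end{theorem}

So each of the three profiles, taken alone, has the same law under $\P_0$ and $\P_1$ for every $n$. Most of the work in the next section goes into comparing their joint laws.

\section{Proofs}\label{secproofs}

\subsection{Empirical entropies}

In this subsection $L=\log n$. We write $\wH_Y$ for the empirical entropy of $n$ copies of a discrete variable $Y$, and $\wM(Y,Y')=\wH_Y+\wH_{Y'}-\wH_{(Y,Y')}$ for the empirical mutual information.

\begin{lemma}\label{ent}
For every discrete $Y$ and $n\ge2$,
\[
0\le\E(\iota_Y\wedge L)-\E\wH_Y\le\E e^{-|\iota_Y-L|}\le\frac1n+\frac{\E(\iota_Y\wedge L)}L .
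\]
Moreover, $|\wH_Y-\E\wH_Y|\le n^{-1/3}$ eventually almost surely. In particular $\wH_Y-\E(\iota_Y\wedge L)\to0$ almost surely.
\end{lemma}

\begin{proof}
By symmetry, $\E\wH_Y=\E\log(n/(1+B))$, where $B$ is the number of other observations equal to the first one. Given that the first is a symbol of probability $f=e^{-\iota}$, $B$ is binomial with parameters $n-1$ and $f$. Then $\E[n/(1+B)]=(1-(1-f)^n)/f\le\min(1/f,n)$. Applying Jensen's inequality in both directions, we find that the conditional mean of $\log(n/(1+B))$ lies between
\[
-\log(f+1/n)=\iota\wedge L-\log(1+e^{-|\iota-L|})\qquad\text{and}\qquad\iota\wedge L .
\]
Also $e^{-|\iota-L|}\le e^{\iota\wedge L-L}\le 1/n+(\iota\wedge L)/L$ by convexity.

Changing one observation changes $\wH_Y$ by $O(L/n)$. As in \cite{AK}, McDiarmid's inequality and the Borel--Cantelli lemma give the second claim. The third follows by dominated convergence.
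\end{proof}

\begin{lemma}\label{mi}
If $Y$ and $Y'$ are independent, then eventually almost surely
\[
\wM(Y,Y')<2(1+\wH_Y)(1+\wH_{Y'})/L .
\]
If they are dependent, there is $\delta>0$ such that $\wM(Y,Y')>\delta$ eventually almost surely.
\end{lemma}

\begin{proof}
Let $a=\iota_Y\wedge L$ and $b=\iota_{Y'}\wedge L$. Under independence, $\iota_{(Y,Y')}\wedge L=(a+b)\wedge L$. Since $(L-a)(L-b)\ge0$, we have $(a+b-L)^+\le ab/L$. Lemma~\ref{ent} now gives
\begin{equation}\label{null}
\E\wM(Y,Y')\le\frac{\E a\,\E b}{L}+\frac1n+\frac{\E a+\E b}L\le\frac{(1+\E a)(1+\E b)}L .
\end{equation}
It also gives $1+\E\wH_Y\ge(1-1/L)(1+\E a)$, and likewise for $Y'$. The first claim follows because $n^{-1/3}=o(1/L)$.

Under dependence, choose $y,y'$ with $\P(y,y')\ne\P(y)\P(y')$. By Pinsker's inequality $\wM\ge2(\wP(y,y')-\wP(y)\wP(y'))^2$, and the right side has a positive limit almost surely.
\end{proof}

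\begin{proof}[Proof of Theorem~\ref{upper}]
There are finitely many intervals, so the eventual statements below hold for all of them at once. If $I$ is split into $I'$ and $I''$, then \eqref{pen} and the subadditivity of entropy give
\[
\frac{\wQ(I')+\wQ(I'')-\wQ(I)}n\ge\frac2L(1+\wH_{I'})(1+\wH_{I''})-\wM(X_{I'},X_{I''}).
\]
By Lemma~\ref{mi}, eventually every split at a point of $U^*$ strictly increases the criterion. Hence $\hat U\supset U^*$.

Assume \eqref{tail}. Then $\E(\iota_{X_i}\wedge L)=\int_0^L\P(\iota_{X_i}>t)\,dt=o(\sqrt L)$. By Lemma~\ref{ent}, $\p(\Xs_I)\log n=o(n)$ almost surely for each $I$. The blocks in $B(U^*)$ are mutually independent, so a point $u\notin U^*$ divides the block in which it lies into two dependent parts. If $U\supsetneq U^*$, Lemma~\ref{mi} and subadditivity show that the log-likelihood of $U$ is eventually smaller than that of $U^*$ by at least $\delta n$. Hence $\hat U=U^*$.

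Finally, let $I$ be an interval that is a union of blocks of $B(U^*)$. A split of $I$ at a point outside $U^*$ has dependent parts, so it eventually decreases the criterion. A split at a point of $U^*$ increases it. The hierarchical algorithm therefore splits $I$ at a point of $U^*$ if there is one, and stops otherwise. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lik}]
Write $\wM=\wM(X_1,X_2)$, $a=\iota_{X_1}\wedge L$ and $b=\iota_{X_2}\wedge L$. Under $\P_0$, Lemma~\ref{ent} gives, almost surely,
\[
\wM=\E(a+b-L)^++o(1)\ge L\,\mu(\iota>L)^2+o(1).
\]
So $\liminf\wM\ge3\kappa$ for a constant $\kappa>0$. Choose $t$ so large that the set of symbols $S=\{\iota>t\}$ has measure $\gamma\in(0,\frac12)$ with $-\log(1-\gamma)\le\kappa$. Let $h=1$ on $S$ and $h=-\gamma/(1-\gamma)$ elsewhere, and put
\[
\P_1(x,y)=\mu(x)\mu(y)\bigl(1-h(x)h(y)\bigr).
\]
This distribution has marginals $\mu$ and vanishes on $S\times S$. Under $\P_1$ we have $\iota_{(X_1,X_2)}\ge\iota_{X_1}+\iota_{X_2}-\kappa$. Moreover, $(a+b-L)^+\le a\wedge b\le t$, and the left side tends to zero pointwise. By Lemma~\ref{ent}, $\limsup\wM\le\kappa$ almost surely under $\P_1$.

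The estimator declares independence if $\wM<\tau_n$ and dependence if $\wM>\tau_n$, where $\tau_n$ is a function of the single-site counts. Consistency under $\P_0$ forces $\P_0(\tau_n\le2\kappa)\to0$. It suffices to deduce that $\P_1(\tau_n\le2\kappa)\to0$.

Let $R=(R_1,R_2)$ count the symbols in $S$ at the two sites. Given $R$, the single-site counts have the same joint law under $\P_0$ and $\P_1$. Under both, $R$ is a sum of $n$ i.i.d.\ vectors with mean $(\gamma,\gamma)$ whose support contains $(0,0)$, $(1,0)$ and $(0,1)$. By the local limit theorem, for each fixed $M$ the ratio $\P_1(R=r)/\P_0(R=r)$ stays bounded on $|r-\E R|\le M\sqrt n$. The complement of this set has $\P_1$-probability at most $M^{-2}$. Letting $n\to\infty$ and then $M\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}]
Each exchange in \eqref{swap} moves the weight $\nu_j=\alpha_j\alpha_{j+1}/2$ from the left-hand set to the right-hand set, evenly over their cells. Each $Z_i$ loses $32\cdot\nu_0/2$ and gains $16\nu_0$. For $j\ge1$, the exchanges in $V_{j-1}\times V_j$ have the net effect on $V_j$ of moving $\nu_{j-1}$ from $E_{j,0}$ to $E_{j,64}$. Those in $V_j\times V_{j+1}$ take $64\nu_j$ from $E_{j,64}$ and give $32\nu_j$ to each half of $E_{j,0}$. As $\nu_{j-1}=64\nu_j$, every line sum is preserved. Since $\P_1\ne\P_0$, it is dependent.

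For large $T$, a line of $V_j$ has self-information at most $2T_j$. The generations from $j$ on have marginal probability at most $C\beta_j8^{-j}=C\beta_j(T/T_j)^{1/2}$. Taking the least $j$ with $2T_j>t$ gives the tail bounds.

For the last claim, $\E\wM$ is the same for the pair and for the product of its marginals. It tends to zero by \eqref{null} and \eqref{tail}. So $\wM\to0$ almost surely by Lemma~\ref{ent}, and the pair is independent by Lemma~\ref{mi}.
\end{proof}

\subsection{Reduction to a Gaussian table}

From now on $\P_0$ and $\P_1$ are those of Section~\ref{seccon}, and $w$ stands for either $v$ or $v\circ\sigma$. For $k\ge1$ let
\[
V_k^-=V_{k-1}\cup V_{k-3}\cup\dotsb,\qquad W_k=\mathbb Z\cap[\tfrac32T_k,2T_k).
\]
A line $x\in V_k^-$ has $0<s(x)<T_k/32$, so $W_k-s(x)\subset[T_k,2T_k)$.

\emph{Stage} $k$ consists of all cells of $V_{k-1}\times V_k$, together with the cells $\{x,y\}$ such that $x\in V_k^-$, $y\in V_k$ is thin and $s(x)+s(y)\in W_k$. The stages are disjoint and $\sigma$ preserves each of them. A \emph{group} is the set of all cells of one stage with a given value of $w$. Groups are unions of rectangles. We index them by stage and value, so that $\sigma$ maps each group of $v$ onto the corresponding group of $v\circ\sigma$.

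An \emph{array} is a real function on the union of the stages. Its line sums are taken over the cells of this union, in the order of the stages. Fix $J\ge1$ and call the lines of $V_0,\dotsc,V_J$ \emph{heavy} and the others \emph{light}. For an array $F$, let $\Lambda F$ be the list of its sums over the heavy lines and over the groups of stages $1,\dotsc,J$.

Let $\xi$ be an array of independent $\mathcal N(0,w_c)$ variables. Its line sums converge almost surely. For each group of stages $1,\dotsc,J$, subtract from the entries of $\xi$ their average over the group and sort the result. Let $O$ be the collection of these sorted vectors. Its law is the same for both choices of $w$. Denote by $\mathcal G_0$ and $\mathcal G_1$ the laws of $(O,\Lambda\xi)$ for $w=v$ and $w=v\circ\sigma$.

\begin{lemma}\label{gauss}
Let $2^{20T_J}\le\lambda\le2^{30T_J}$. The total variation distance between the joint laws of the three profiles under $\P_0$ and $\P_1$, for a sample of size $\mathrm{Poisson}(\lambda z)$, is at most $d_{TV}(\mathcal G_0,\mathcal G_1)+C2^{-4T_J}$.
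\end{lemma}

\begin{proof}
The cell counts are independent Poisson variables with means $\lambda w_c$. The probability that some light line is observed twice is at most $C\lambda^22^{-T_{J+1}}\le C2^{-4T_J}$. Call a cell heavy if both its lines are heavy. If no light line is observed twice, the profiles are determined by
\begin{itemize}
\item[(i)] the multiset of the counts of the heavy cells;
\item[(ii)] the total count of each heavy line;
\item[(iii)] the total count of the cells with two light lines.
\end{itemize}
Indeed, all remaining nonzero counts equal one, and their numbers are found by subtraction. The variable (iii) is independent of (i) and (ii) and has the same law under both distributions, so we may discard it.

For each heavy line, merge its cells with a light partner into one. The counts of the heavy cells and of the merged cells are independent. There are at most $C2^{4T_J}$ of them, each with mean at least $\lambda2^{-4T_J}\ge2^{16T_J}$. The Poisson law with mean $u$ is within $Cu^{-1/2}$ in total variation of $\mathcal N(u,u)$ rounded to the nearest integer. So we may replace all these counts by rounded normal variables, with error $C2^{-4T_J}$.

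Next, in (ii), replace each sum of rounded variables by the rounded sum. Given the heavy cells, this amounts to translating the normal variable of each merged cell by at most the number of heavy cells in its line. These variables are independent and have standard deviations at least $2^{8T_J}$, so the error is again $C2^{-4T_J}$.

Now (i) and (ii) are obtained by rounding from a table $\lambda w_c+\sqrt\lambda\,\xi_c$, where $\xi$ is extended to the cells outside the stages by independent $\mathcal N(0,w_c)$ variables. These cells are not exchanged, so the added variables have the same law in both cases. The line sums of $w$ and its values on the groups are also the same. Hence one Markov kernel produces (i) and (ii) from $(O,\Lambda\xi)$ in both cases.
\end{proof}

\subsection{Comparison of the Gaussian tables}

We show that a change in the line sums can be reproduced by a small translation of later stages that preserves all group sums. This is used twice: to remove the dependence between $O$ and the line sums, and to undo the effect of $\sigma$. For an array $F$ and a vector $\Delta$ indexed by lines, put
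\[
\|F\|^2=\sum_c\frac{F_c^2}{v_c},\qquad|\Delta|_*^2=\sum_x\frac{\Delta_x^2}{q_x},\qquad|\Delta|_1=\sum_x|\Delta_x| .
\]
By the Cauchy--Schwarz inequality, $|\Delta|_1\le C|\Delta|_*$.

\begin{lemma}\label{route}
Let $\Delta$ have sum zero. Suppose that it is supported on $V_{k-1}$ and put $\theta=1$, or that it is supported on $V_k^-$ and put $\theta=\theta_k$. There is an array $F$, linear in $\Delta$ and supported on non-exchanged cells of the stages from $k$ on, whose line sums are given by $\Delta$, whose group sums all vanish, and such that
\[
\|F\|^2\le\frac C\theta\Bigl(\frac{|\Delta|_*^2}{\pi_k}+\frac{|\Delta|_1^2}{\pi_k^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of passive lines of $V_k$ in the first case and of thin lines of $V_k$ in the second. Let $n_t$ be the number of lines of $Y$ of level $t$, so that $n_t2^{-t}=\theta\pi_k/T_k$. Put $\varphi=(2/T_k)\1_{W_k}$ and
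\[
F^0_{\{x,y\}}=\Delta_x\,\varphi(s(x)+s(y))/n_{s(y)},\qquad x\in V_k^-,\ y\in Y.
\]
This array is supported on cells of stage $k$, and these are not exchanged because $y$ is passive. Its sum over the line $x$ is $\Delta_x$. Its sum over the group of value $2^{-\ell}$ is $\varphi(\ell)\sum_x\Delta_x=0$. A direct computation gives
\[
\|F^0\|^2=2|\Delta|_*^2/(\theta\pi_k).
\]

On the lines $y\in Y$ it creates the sums $\Delta'_y=\psi(s(y))/n_{s(y)}$, where
\[
\psi(t)=\sum_x\Delta_x\varphi(s(x)+t)=\sum_x\Delta_x\bigl[\varphi(s(x)+t)-\varphi(T_{k-1}+t)\bigr].
\]
Thus $\Delta'$ has sum zero and $|\psi(t)|\le2|\Delta|_1/T_k$. Since $|s(x)-T_{k-1}|\le T_k/64$, the absolute values of the bracket sum over $t$ to at most $1/16$. Therefore
\[
|\Delta'|_1\le\frac{|\Delta|_1}{16},\qquad
|\Delta'|_*^2=\frac{T_k}{\theta\pi_k}\sum_t\psi(t)^2\le\frac{|\Delta|_1^2}{\theta\pi_k}.
\]
Apply the first case of this step to $-\Delta'$ at stage $k+1$, obtaining $F^1$, and continue in the same way. Each $F^i$ cancels the sums created by $F^{i-1}$, so $F=\sum_{i\ge0}F^i$ has the required line and group sums. Since $\pi_{k+i}\ge8^{-i}\pi_k$, for $i\ge1$ we have
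\[
\|F^i\|^2\le\frac{2\cdot16^{-2(i-1)}|\Delta|_1^2}{\theta\,\pi_{k+i-1}\pi_{k+i}}\le C4^{-i}\,\frac{|\Delta|_1^2}{\theta\pi_k^2}.
\]
The supports of the $F^i$ are disjoint, and summing gives the bound.
\end{proof}

In the rest of this subsection $\zeta$ is an array with the law of $\xi$ but \emph{independent} of $O$.

\begin{lemma}\label{decouple}
Let $T$ be large. For either choice of $w$ there are arrays $F_k=F_k(\zeta,O)$, $1\le k\le J$, with the following properties. The array $F_k$ depends on $\zeta$ only through stage $k$ and is supported on non-exchanged cells of later stages. The probability that $\|F_k\|>2^{-k}$ is at most $\theta_k^{1/2}$. Finally,
\[
\Psi(\zeta,O):=\Bigl(O,\ \Lambda\Bigl(\zeta+\sum_{k\le J}F_k(\zeta,O)\Bigr)\Bigr)
\]
has the law of $(O,\Lambda\xi)$.
\end{lemma}

\begin{proof}
The average, the centered order statistics and the ranks of an i.i.d.\ normal sample are independent. So we may construct $\xi$ on each group of stages $1,\dotsc,J$ from the average and the ranks of $\zeta$ and the centered order statistics given by $O$. On later stages put $\xi=\zeta$. The restrictions of $\xi-\zeta$ to different groups are independent. On a group $\Gamma$ with $K$ cells and value $w_\Gamma$, this difference is exchangeable and has sum zero, so it is centered. We claim that
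\begin{equation}\label{order}
\E\sum_{c\in\Gamma}(\xi_c-\zeta_c)^2\le Cw_\Gamma\log(2K).
\end{equation}
Sharper bounds are in \cite{BL}, but the following argument suffices. The left side is at most $2w_\Gamma$ times the sum of the variances of the $K$ standard normal order statistics. A standard normal variable is an increasing Lipschitz function of a logistic one. The $i$th logistic order statistic is the logarithm of a ratio of independent gamma variables with shapes $i$ and $K+1-i$. Its variance is therefore at most $2/i+2/(K+1-i)$, and \eqref{order} follows.

For an exchangeable vector of length $K$ with sum zero, the second moment of a sum of $d$ coordinates is at most $d/K$ times the expected squared norm. Let $\Delta^+$ and $\Delta^-$ be the line sums, on $V_k$ and on $V_k^-$, of the restriction of $\xi-\zeta$ to stage $k$. Each has sum zero. Write the cells of this stage as $\{x,y\}$ with $y\in V_k$. Since $w_{\{x,y\}}\le2q_xq_y$, we obtain
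\[
\E|\Delta^+|_*^2\le C\sum_\Gamma\frac{\log(2|\Gamma|)}{|\Gamma|}\sum_{\{x,y\}\in\Gamma}q_x,\qquad
\E|\Delta^-|_*^2\le C\sum_\Gamma\frac{\log(2|\Gamma|)}{|\Gamma|}\sum_{\{x,y\}\in\Gamma}q_y ,
\]
where $\Gamma$ runs over the groups of stage $k$. There are at most $CT_k$ of them, and $\log(2|\Gamma|)\le CT_k$.

We have $q_y\le2^{-T_k}$, and $q_x\le2^{-T_{k-1}}$ if $x\in V_{k-1}$. Cells with $x\notin V_{k-1}$ occur only in groups of value $2^{-\ell}$ with $\ell\in W_k$. In such a group they have total weight at most $C\theta_k\pi_k/T_k$, while the cells joining passive lines of $V_{k-1}$ and $V_k$ have total weight $\pi_{k-1}\pi_k/T_k$. So they form a fraction at most $C\theta_k/\pi_{k-1}$ of the group. Consequently
\[
\E|\Delta^+|_*^2\le CT_k^2\bigl(2^{-T_{k-1}}+\theta_k/\pi_{k-1}\bigr),\qquad\E|\Delta^-|_*^2\le CT_k^2\,2^{-T_k}.
\]

Apply Lemma~\ref{route} to $\Delta^+$ at stage $k+1$ (first case) and to $\Delta^-$ at stage $k+2$ (second case). Let $F_k$ be the sum of the two arrays. It has the same line sums and group sums as the restriction of $\xi-\zeta$ to stage $k$, so $\Psi(\zeta,O)=(O,\Lambda\xi)$. Using $1/\pi_j\le\sqrt{T_j}$ and $1/\theta_{k+2}=2^{T_{k-1}}$, we get
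\[
\E\|F_k\|^2\le CT_k^4\bigl(2^{-T_{k-1}}+\theta_k+2^{T_{k-1}-T_k}\bigr)\le CT_k^4\theta_k .
\]
For large $T$ this is at most $4^{-k}\theta_k^{1/2}$ for all $k$, and Markov's inequality finishes the proof.
\end{proof}

Let $\rho$ be the law of $(O,\Lambda\zeta)$ when $w=v$. It will serve as a common reference for $\mathcal G_0$ and $\mathcal G_1$.

\begin{lemma}\label{undo}
For either choice of $w$ there are independent centered random arrays $G_1,\dotsc,G_{J+1}$ such that, with $G=\sum_jG_j$, the pair $(O,\Lambda(\zeta+G))$ has law $\rho$. They are functions of the exchanged entries of $\zeta$ and of auxiliary variables independent of $(\zeta,O)$. The array $G_j$ is supported on non-exchanged cells of the stages from $j$ on, and $\E\|G_j\|^2\le C_0\eta/\beta_j$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
For $w=v$ take $G_j=0$. In general, call \emph{class sum} the total of the line sums of a class. The list $\Lambda\zeta$ is equivalent to the group sums, the class sums, and the deviations of the line sums from their class averages.

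The first two are functions of the averages of $\zeta$ over rectangles. The deviations are functions of the residuals of $\zeta$ from these averages. Since $w$ is constant on rectangles, the averages and the residuals are independent. For the same reason, deviations in different classes are uncorrelated. Within a class the line sums are i.i.d.\ normal, with a variance that is the same for $v$ and $v\circ\sigma$ by Theorem~\ref{iso}. Hence the deviations have the same joint law in both cases, and only the class sums need a correction.

Let $w=v\circ\sigma$. Form $\tilde\zeta$ by keeping the rectangle averages of $\zeta$ and replacing the residuals by an independent copy. Then $\tilde\zeta\circ\sigma$ has independent $\mathcal N(0,v_c)$ entries and is independent of the deviations of $\zeta$. Its sums over the groups of $v$ equal those of $\zeta$ over the groups of $w$.

Take the class sums of the restriction of $\tilde\zeta\circ\sigma-\tilde\zeta$ to stage $j$, and spread each evenly over the lines of its class. This gives a vector $\Delta^-$ on $V_{j-1}$ and a vector $\Delta^+$ on $V_j$, each with sum zero. They are supported on a bounded number of active classes, each of weight at least $\alpha_j/2$. Each class sum has variance at most $C\alpha_j^2$, which bounds the weight of the exchanged cells of stage $j$. Thus
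\[
\E|\Delta^\pm|_*^2\le C\alpha_j,\qquad\E|\Delta^\pm|_1^2\le C\alpha_j^2 .
\]
Apply the first case of Lemma~\ref{route} to $\Delta^-$ at stage $j$ and to $\Delta^+$ at stage $j+1$, and let $G_j$ be the sum. It is a linear function of the exchanged entries of $\tilde\zeta$ in stage $j$, so the $G_j$ are independent and centered. Also
\[
\E\|G_j\|^2\le C(\alpha_j/\pi_j+\alpha_j^2/\pi_j^2)\le C_0\eta/\beta_j .
\]
Heavy lines meet exchanged cells only in stages up to $J+1$. So $\Lambda(\zeta+G)$ has the class sums and group sums of $\tilde\zeta\circ\sigma$ and the deviations of $\zeta$. It is independent of $O$, and the claim follows.
\end{proof}

\begin{lemma}\label{overlap}
Let $\kappa_J=1+C_0\eta\sum_{j=1}^{J+1}1/\beta_j$. If $T$ is large, then for all $J\ge1$
\[
1-d_{TV}(\mathcal G_0,\mathcal G_1)\ge e^{-4\kappa_J-3}.
\]
\end{lemma}

\begin{proof}
Let $D$ denote the Kullback--Leibler divergence. We use the standard consequence of the data processing inequality
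\begin{equation}\label{fano}
P(A)\log\bigl(1/P'(A)\bigr)\le D(P\|P')+\log2 .
\end{equation}
Fix either choice of $w$ and put $\bar F_k=F_k\1\{\|F_k\|\le2^{-k}\}$. Define an array $\omega$ by
\[
\omega=\zeta+G-\sum_{k\le J}\bar F_k(\omega,O).
\]
This determines $\omega$ stage by stage, because $\bar F_k$ reads stage $k$ and is supported on later stages. On exchanged cells $\omega=\zeta$.

Condition on $O$, on the exchanged entries and on the auxiliary variables, which fixes $G$. Given also the earlier stages of $\omega$, its non-exchanged entries in a stage are independent normal variables with variances $v_c$ and means $\omega_c-\zeta_c$. Let the subscript $\le k$ denote restriction to the first $k$ stages. The chain rule for the divergence gives
\[
D\bigl(\mathrm{law}(\omega_{\le k},O)\,\|\,\mathrm{law}(\zeta_{\le k},O)\bigr)
\le\tfrac12\E\|(\omega-\zeta)_{\le k}\|^2\le1+\sum_{j\le k\wedge(J+1)}\E\|G_j\|^2 .
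\]
Here we used $\|\sum_k\bar F_k\|\le1$ and the fact that the $G_j$ are independent and centered. The right side is at most $\min(1+C_0k,\kappa_J)$. Letting $k\to\infty$, we see that the divergence for the whole arrays is at most $\kappa_J$.

The event $\{\|F_k(\omega,O)\|>2^{-k}\}$ depends only on $(\omega_{\le k},O)$. By \eqref{fano} and Lemma~\ref{decouple}, the probability that it occurs for some $k$ is at most
\[
\sum_{k\ge1}\frac{1+C_0k+\log2}{\frac12T_{k-3}\log2}\le\frac14
\]
when $T$ is large. If it occurs for no $k$, then $\Psi(\omega,O)=(O,\Lambda(\zeta+G))$, and the right side has law $\rho$.

Let $A$ be an event with $\rho(A)\ge\frac12$. Then $\Psi(\omega,O)\in A$ with probability at least $\frac14$. By \eqref{fano}, $\Psi(\zeta,O)\in A$ with probability at least $e^{-4(\kappa_J+\log2)}$. This holds for both choices of $w$, so $\mathcal G_0(A)$ and $\mathcal G_1(A)$ are both at least $e^{-4\kappa_J-3}$. Any event or its complement has $\rho$-measure at least $\frac12$. Hence $\mathcal G_0(A)+\mathcal G_1(A^c)\ge e^{-4\kappa_J-3}$ for every $A$.
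\end{proof}

\subsection{Infinitely many errors}

In case (a) the bound of Lemma~\ref{overlap} tends to zero, but only like a small power of $1/\log n$. The last lemma shows that this is too slow for strong consistency. It rests on a known correlation bound for symmetric statistics \cite{DKS,ES}.

\begin{lemma}\label{bc}
Let $n_{i+1}\ge2n_i$, and let $A_i$ be an event that depends symmetrically on the first $n_i$ terms of an i.i.d.\ sequence. If $\sum_i\P(A_i)=\infty$, then almost surely infinitely many $A_i$ occur.
\end{lemma}

\begin{proof}
Let $f$ be a bounded symmetric function of $n$ observations. Conditioning on the first $l$ of them multiplies the variance of the component of order $d\ge1$ in its Hoeffding decomposition by $\binom ld/\binom nd\le l/n$. So the conditional expectation has variance at most $(l/n)\Var f$. By the Cauchy--Schwarz inequality,
\[
|\operatorname{Cov}(\1_{A_i},\1_{A_j})|\le2^{-|i-j|/2}\sqrt{\P(A_i)\P(A_j)} .
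\]
Hence $S_k=\sum_{i\le k}\1_{A_i}$ satisfies $\Var S_k\le C\,\E S_k$. By Chebyshev's inequality $S_k\to\infty$ in probability. As $S_k$ is nondecreasing, this also holds almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\eta$ with $4C_0\eta\le\log2$, and then $T$ large enough for the construction and the lemmas. By Theorem~\ref{iso} the tails are as claimed, $U^*=\{\frac32\}$ under $\P_0$, and $U^*=\emptyset$ under $\P_1$. There is $c>0$ such that $e^{-4\kappa_J-3}\ge2b_J$, where $b_J=c2^{-J}$ in case (a) and $b_J=c$ in case (b).

Fix a profile-based estimator, and let $\varepsilon_n$ be the sum of its error probabilities under $\P_0$ and $\P_1$ at sample size $n$. Let $\lambda\in[2^{20T_J},2^{30T_J}]$ and let $N$ be Poisson with mean $\lambda z$. Lemmas~\ref{gauss} and~\ref{overlap} give
\[
\E\varepsilon_N\ge2b_J-C2^{-4T_J}.
\]
The probability that $N\notin[\lambda z/2,2\lambda z]$ is at most $4/(\lambda z)$. So for all large $J$ and every such $\lambda$ there is an integer $n\in[\lambda z/2,2\lambda z]$ with $\varepsilon_n\ge b_J$. In case (b) this gives $\limsup\varepsilon_n>0$, as required.

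In case (a), let $\lambda$ run over the powers of $8$ in the disjoint intervals $[2^{20T_J},2^{30T_J}]$, for all large $J$. The $J$th interval contains at least $3T_J$ of them. The resulting sample sizes satisfy $n_{i+1}\ge2n_i$, and
\[
\sum_i\varepsilon_{n_i}\ge\sum_{J\text{ large}}3T_J\cdot c2^{-J}=\infty .
\]
Thus the error probabilities at these sizes have a divergent sum under at least one of the two distributions. Profiles are symmetric functions of the observations, so Lemma~\ref{bc} shows that under this distribution the estimator is almost surely wrong infinitely often.
\end{proof}

\end{document}
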